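\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\Wh}{\widehat{W}}

\title{A Short Regret Proof for Reinforcement Learning\\
from Multi-level and Episodic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a reward function is hard to write down, an agent can learn from a score that a person assigns to each completed episode. Elahi, Oguchienti, Ahmed and Ghasemi introduced the algorithm K-UCBVI for scores drawn from a softmax model and stated a square-root regret bound for it. We give a short proof of that bound, with the same constants. One identity, obtained from the scalar mean value theorem, controls both the error of the maximum likelihood estimate and its effect on the reward. The proof uses neither Hessians nor optimism, and the only result it quotes is the scalar Azuma--Hoeffding inequality. We also observe that the eigenvalue in the original bound is always zero as defined. Our theorem contains the original statement, and it remains valid when the eigenvalue is taken over the identifiable directions and the first episodes are disregarded. In that form the bound is no longer vacuous.
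\end{abstract}

\section{INTRODUCTION}

In many applications of Reinforcement Learning (RL), it is easier to grade a finished attempt than to price each step of it. \citet{elahi} model such a grade as one of $K$ levels, drawn from a softmax distribution whose logits are linear in the features of the trajectory. Their algorithm, K-UCBVI, fits the model by constrained maximum likelihood, adds a bonus to the fitted reward, and plans against the result. Their main theorem bounds the regret over $N$ episodes by roughly $\sqrt{N\log N}/\lambda$, where $\lambda$ is the smallest eigenvalue attained by a design matrix during the run.

The original argument has four stages. It computes and symmetrizes the Hessian of the loss, and then compares the empirical loss with a population loss. Next it differentiates the reward and integrates along a segment to convert weight error into reward error. Finally it applies optimism, together with a martingale bound that passes from policy values to observed trajectories.

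Much less is needed. For two softmax distributions $p$ and $q$, the sum
\[
\textstyle\sum_i (p_i-q_i)(\log p_i-\log q_i)
\]
dominates, up to constants, both the squared distance between their centered logits and the squared distance between $p$ and $q$. The first fact replaces the Hessian, and the second replaces the derivative of the reward. The optimality condition for the estimate then bounds the reward error on all trajectories at once by the norm of a single martingale, and the regret bound follows by summation. Our contributions are the following.

\begin{itemize}
\item We prove the regret bound of K-UCBVI, with its original constants, from two lemmas of a few lines each. The entire argument is in Appendix~\ref{app}.
\item We show that the original $\lambda$ always vanishes. The same proof allows it to be replaced by a larger eigenvalue, which is bounded away from zero when the features are well covered.
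\item We allow any bonus between zero and the original one. With no bonus, the leading factor $K\log(Ke^{2B})\,e^{8B}$ improves to $\sqrt{K}\,e^{4B}$, where $B$ bounds the weights.
\end{itemize}

\section{RELATED WORK}

RL with one binary label per episode was analyzed by \citet{chatterji}, and \citet{elahi} extended the model to $K$ levels. We know of no proof of the K-UCBVI bound besides the original one, and three steps of that proof need repair. Hoeffding's inequality for independent samples and a fixed parameter is applied to adaptively collected data and at the estimate itself. Strong convexity is invoked with the error norm in place of its square. The gradient is set to zero at a minimizer that may lie on the boundary of the feasible set. We use none of the lemmas of that paper.

Bounding an estimation error by the size of the score divided by a curvature is a classical strategy, and we follow it. \citet{shah} and \citet{zhu} apply it to comparison data with a fixed design, obtaining curvature from the Hessian and imposing a centering condition for identifiability. For adaptive designs, \citet{filippi} treat generalized linear bandits, and \citet{amani} treat multinomial outcomes using integrated Jacobians, self-concordance and a self-normalized inequality. These two works concern algorithms with action-dependent bonuses, and \citet{amani} need no eigenvalue condition. Monotonicity and Lipschitz bounds for the softmax are also known, and are usually derived from its Jacobian \citep{gao,catellier}. We obtain the bounds we need from the Jeffreys divergence displayed above and the elementary fact that the logarithmic mean of two numbers lies between them.

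The bonus of K-UCBVI is the same for all trajectories, so the algorithm is close to a greedy one. Our last step, which pays for an initial phase and then sums uniform estimation errors, is the one used for greedy linear bandits by \citet{kannan}; see also \citet{bastani}. Our martingale lemma is a weak form of an inequality of \citet{pinelis}. The idea of deducing such bounds from scalar ones through a pathwise inequality appears in \citet{rakhlin} and \citet{cutkosky}, and a smooth proxy for the norm is used for this purpose in \citet[Appendix~B.2]{luo}. We claim no novelty for that lemma and prove it only to keep the argument self-contained.

\section{PRELIMINARIES}

We work in the setting of \citet{elahi}. The agent interacts for $N\ge2$ episodes with a finite Markov Decision Process of horizon $H$, whose transitions and initial distribution are known. Each trajectory $\tau$ has a known feature vector $\phi(\tau)\in\R^d$. In episode $t$ the agent follows a policy $\pi^{(t)}$, generates a trajectory $\tau_t$, and receives a score $y_t\in\{0,\dots,K-1\}$, where $K\ge2$. We write $\phi_t=\phi(\tau_t)$.

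We arrange the weight vectors $\mathbf w_0,\dots,\mathbf w_{K-1}\in\R^d$ as the rows of a matrix $W$. All norms and inner products are Euclidean, so for matrices they are the Frobenius ones. The score distribution $p_W(\tau)\in\R^K$ and its mean are
\[
p_W(\tau)_i=\frac{\exp(\mathbf w_i^{T}\phi(\tau))}{\sum_{j=0}^{K-1}\exp(\mathbf w_j^{T}\phi(\tau))},
\qquad
R(W,\tau)=\sum_{i=0}^{K-1} i\,p_W(\tau)_i .
\]

\begin{assumption}[Softmax Scores]\label{as:model}
There is an unknown matrix $W^\star$ such that, conditionally on $\tau_t$ and on the earlier episodes, $y_t$ has distribution $p_{W^\star}(\tau_t)$.
\end{assumption}

\begin{assumption}[Bounded Weights and Features]\label{as:bound}
For a known $B>0$, each row of $W^\star$ has norm at most $B/K$. Every trajectory satisfies $\|\phi(\tau)\|\le1$.
\end{assumption}

In particular, $W^\star$ lies in the ball $\mathcal W_B=\{W:\|W\|\le B\}$. Let $\E_\pi$ denote expectation over a trajectory generated by a policy $\pi$, which need not be Markovian. The value of $\pi$ is $V^\pi=\E_\pi[R(W^\star,\tau)]\in[0,K-1]$. With $\pi^\star$ a policy of maximal value, the cumulative regret is
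\[
\CR(N)=\sum_{n=1}^N\big(V^{\pi^\star}-V^{\pi^{(n)}}\big).
\]

Let $e_0,\dots,e_{K-1}$ be the standard basis of $\R^K$, and let $Q=I-\one\one^T/K$ be the orthogonal projection onto the vectors whose entries sum to zero. We call a vector or matrix $U$ \emph{centered} if $QU=U$. We fix $\delta\in(0,1]$, adopt the convention $1/0=\infty$, and put
\[
\kappa=e^{2B},\qquad \eta=\tfrac12e^{-4B},\qquad C=\log(Ke^{2B}),\qquad L=\log(12N/\delta).
\]
We will use the Azuma--Hoeffding inequality \citep{hoeffding,azuma}: if $X_1,\dots,X_n$ are real martingale differences with $|X_t|\le c$, then $P(\sum_tX_t>u)\le\exp(-u^2/(2nc^2))$ for all $u>0$.

\section{REGRET UNDER MULTILEVEL FEEDBACK SCORES}

This section describes the algorithm, states the two lemmas and the theorem, and explains how the theorem contains the original bound. The proofs are in Appendix~\ref{app}.

\subsection{Algorithm and Analysis}

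After $n$ episodes, the algorithm takes any maximum likelihood estimate
\begin{equation}\label{eq:mle}
\Wh_n\in\argmax_{W\in\mathcal W_B}\ \sum_{t=1}^n\log p_W(\tau_t)_{y_t}.
\end{equation}
The design matrix of \citet{elahi} is
\[
\Sigma_{D_n}=\frac1{nK^2}\sum_{t=1}^n\sum_{j,l=0}^{K-1}(e_j-e_l)(e_j-e_l)^T\otimes\phi_t\phi_t^T .
\]
Identify $U\in\R^{K\times d}$ with the concatenation of its rows. Since $\sum_{j,l}(u_j-u_l)^2=2K\|Qu\|^2$ for $u\in\R^K$,
\begin{equation}\label{eq:design}
\ip{U}{\Sigma_{D_n}U}=\frac{2}{nK}\sum_{t=1}^n\|QU\phi_t\|^2 .
\end{equation}
Let $\lambda_n\ge0$ be any number, determined by the first $n$ episodes, such that
\begin{equation}\label{eq:lambda}
\ip{U}{\Sigma_{D_n}U}\ge\lambda_n\|U\|^2\quad\text{for every centered }U .
\end{equation}
The original choice $\lambda_n=\lambda_{\min}(\Sigma_{D_n})$ is admissible. By \eqref{eq:design}, the largest admissible choice is
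\[
\lambda_n^{\circ}=\frac2K\,\lambda_{\min}(G_n),\qquad\text{where } G_n=\frac1n\sum_{t=1}^n\phi_t\phi_t^T .
\]
We allow any bonus $b_n$, determined by the first $n$ episodes, with
\begin{equation}\label{eq:bonus}
0\le b_n\le\beta_n:=\frac{4Ke^{4B}}{\eta\lambda_n}\sqrt{\frac{C^2L}{2n}} .
\end{equation}
The original paper displays the bonus $\beta_n$ with $\log(4/\delta)$ in place of $L$, and the rescaling of $\delta$ in its proof turns this into $\beta_n$ itself. Both versions satisfy \eqref{eq:bonus}.

\medskip
\noindent\begin{minipage}{\textwidth}
\hrule\smallskip
\textbf{Algorithm 1:} K-UCBVI \citep{elahi}
\smallskip\hrule\smallskip
Let $\pi^{(1)}$ choose actions uniformly at random. For $n=1,\dots,N$:
\begin{enumerate}
\item Run $\pi^{(n)}$, observe $(\tau_n,y_n)$, and compute $\Wh_n$ from \eqref{eq:mle}.
\item Set $\overline R_n(\tau)=\min\{R(\Wh_n,\tau)+b_n,\ K-1\}$.
\item Choose $\pi^{(n+1)}\in\argmax_\pi\E_\pi[\overline R_n(\tau)]$.
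\end{enumerate}
\hrule
\end{minipage}
\medskip

Our indexing makes explicit that each policy uses the estimate computed after the preceding episode. The analysis rests on one deterministic fact and one probabilistic fact.

\begin{lemma}\label{lem:softmax}
Let $W,W'\in\mathcal W_B$, let $\tau$ be a trajectory, and put $v=Q(W-W')\phi(\tau)$. Then
\[
\ip{p_W(\tau)-p_{W'}(\tau)}{v}\ge\frac{\|v\|^2}{\kappa K}
\qquad\text{and}\qquad
|R(W,\tau)-R(W',\tau)|\le\kappa\sqrt{\frac K{12}}\;\|v\| .
\]
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $\xi_1,\dots,\xi_n$ be martingale differences in a Euclidean space, with $\|\xi_t\|^2\le2$. For every $x\ge1$, we have $\|\xi_1+\dots+\xi_n\|\le4\sqrt{nx}$ with probability at least $1-e^{-x}$.
\end{lemma}

The first inequality of Lemma~\ref{lem:softmax} bounds the centered weight error by the gradient of the log-likelihood at $W^\star$, and Lemma~\ref{lem:mart} shows that this gradient is small. The second inequality of Lemma~\ref{lem:softmax} transfers the bound to the rewards, which gives the theorem.

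\begin{theorem}\label{thm}
Suppose Assumptions~\ref{as:model} and~\ref{as:bound} hold. With probability at least $1-\delta$, simultaneously for all $m\in\{1,\dots,N\}$, K-UCBVI satisfies
\[
\CR(N)\le\frac{16Ke^{4B}}{\eta\,\lambda_{m:N}}\sqrt{\frac{NC^2}{2}\log\frac{12N}{\delta}}+(K-1)m,
\qquad\text{where }\lambda_{m:N}=\min_{m\le n\le N}\lambda_n .
\]
If all bonuses are zero, the first term can be replaced by $16e^{4B}\sqrt{KNL/3}\,/\lambda_{m:N}$.
\end{theorem}

\subsection{Recovering the Original Bound}

For any $m\le N$ with $m\le4\sqrt{N\log(18N\log N/\delta)}$, Theorem~\ref{thm} gives
\begin{equation}\label{eq:original}
\CR(N)\le\frac{16Ke^{4B}}{\eta\lambda}\sqrt{\frac{NC^2}{2}\log\frac{12N}{\delta}}
+4K\sqrt{N\log\frac{18N\log N}{\delta}},\qquad\lambda=\lambda_{m:N}.
\end{equation}
The value $m=1$ is allowed for every $N\ge2$; for $N=1$ the right side is undefined. The case $m=1$ and $\lambda_n=\lambda_{\min}(\Sigma_{D_n})$ is exactly the main theorem of \citet{elahi}.

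A proof of that case alone would say nothing, for two reasons. First, \eqref{eq:design} vanishes whenever $U$ has equal rows. Thus $\Sigma_{D_n}$ is never invertible, contrary to what the original paper assumes, and its $\lambda$ is zero. Second, $G_n$ has rank at most $n$, so even $\lambda_n^\circ$ is zero for $n<d$. Theorem~\ref{thm} removes both obstacles. One may use $\lambda_n^\circ$ in the bonus and in the bound. Moreover, the second term of \eqref{eq:original}, which our argument does not otherwise need, pays for omitting an initial phase of order $\sqrt{N\log N}$ episodes from the minimum.

\section{EXAMPLES}

The following two examples concern the strength of the statement and play no part in its proof.

\subsection{Well-Covered Features}

Suppose that $\E_\pi[\phi(\tau)\phi(\tau)^T]\succeq\mu I$ for some $\mu>0$ and every policy $\pi$. This holds, for instance, if $\phi(\tau)$ is the indicator vector of the final state and all transition probabilities are at least $\mu$. Let $\xi_t=\phi_t\phi_t^T-\E_{\pi^{(t)}}[\phi(\tau)\phi(\tau)^T]$. These are martingale differences, and $\|\xi_t\|^2\le2$ because both terms are positive semidefinite with norm at most one. By Lemma~\ref{lem:mart} and a union bound, with probability at least $1-\delta$ we have $\lambda_{\min}(G_n)\ge\mu-4\sqrt{L/n}$ for all $n\le N$.

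Take $\lambda_n=\lambda_n^\circ$ and $m=\lceil64L/\mu^2\rceil$, and suppose $m\le N$. On this event $\lambda_{m:N}\ge\mu/K$. For fixed $K$, $B$, $\mu$ and $\delta$, Theorem~\ref{thm} therefore gives regret $\mathcal O(\sqrt{N\log N})$ with probability at least $1-2\delta$.

\subsection{An Unexplored Direction}

One might instead try to read $\lambda_n$ as the smallest positive eigenvalue of $\Sigma_{D_n}$, or as $\lambda_{\min}(\Sigma_{D_n}+\alpha I)$ for a fixed $\alpha>0$. Under either reading, \eqref{eq:original} is false. Take one state, $H=1$, $K=2$, $B=5$, and two actions with features $(1,0)$ and $(0,1)$. Let $\mathbf w_0^\star=0$ and $\mathbf w_1^\star=(\log3,\log9)$, so that the rewards are $3/4$ and $9/10$. While the second action is untried, choose $\Wh_n$ with second column zero, and break planning ties in favor of the first action.

The first episode uses the first action with probability $1/2$. By the gambler's ruin formula, the scores of that action contain more ones than zeros in every initial segment with probability $2\cdot\frac34-1=\frac12$. When both events occur, its fitted reward always exceeds $1/2$, which is the fitted reward of the second action. A common bonus cannot reverse this order, so the second action is never tried. Hence $\CR(N)\ge3(N-1)/20$ with probability at least $1/4$, while $\Sigma_{D_n}$ has eigenvalues $1,0,0,0$ throughout.

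\section{CONCLUSION AND FUTURE WORK}

The regret bound of K-UCBVI follows from the scalar mean value theorem, a first-order optimality condition and the scalar Azuma--Hoeffding inequality. The proof shows that the guarantee comes from the coverage of the observed features, and that the bonus only enlarges the bound. It would be interesting to find an equally short analysis for trajectory-dependent bonuses, which can create coverage when the environment does not supply it.

\clearpage
\appendix
\section{Supplementary Material}\label{app}

\subsection{Proof of Lemma \ref{lem:softmax}}

Let $p=p_W(\tau)$, $q=p_{W'}(\tau)$ and $z_i=\log p_i-\log q_i$. All logits lie in $[-B,B]$, so all entries of $p$ and $q$ lie in $[1/(\kappa K),\,\kappa/K]$. By the mean value theorem, $p_i-q_i=\theta_iz_i$ for some $\theta_i$ in the same interval. The vector $z$ differs from $(W-W')\phi(\tau)$ by a multiple of $\one$, so $Qz=v$. As $p-q$ is centered, we obtain the identity
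\[
\ip{p-q}{v}=\ip{p-q}{z}=\sum_i\theta_iz_i^2=\sum_i\frac{(p_i-q_i)^2}{\theta_i}.
\]
The first sum is at least $\|z\|^2/(\kappa K)\ge\|v\|^2/(\kappa K)$, which is the first claim. The second sum is at least $(K/\kappa)\|p-q\|^2$, so Cauchy--Schwarz on the left side gives $\|p-q\|\le(\kappa/K)\|v\|$. Therefore
\[
|R(W,\tau)-R(W',\tau)|=\Big|\sum_i\big(i-\tfrac{K-1}2\big)(p_i-q_i)\Big|
\le\sqrt{\frac{K^3-K}{12}}\,\|p-q\|\le\kappa\sqrt{\frac K{12}}\,\|v\| .\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:mart}}

Put $S_t=\xi_1+\dots+\xi_t$ and $r_t=\sqrt{n+\|S_t\|^2}$, so that $r_t\ge r_0=\sqrt n$. Concavity of the square root gives
\[
r_t-r_{t-1}\le\frac{r_t^2-r_{t-1}^2}{2r_{t-1}}
=X_t+\frac{\|\xi_t\|^2}{2r_{t-1}}\le X_t+\frac1{\sqrt n},
\qquad\text{where }X_t=\frac{\ip{S_{t-1}}{\xi_t}}{r_{t-1}} .
\]
Summing, $\|S_n\|\le r_n\le2\sqrt n+\sum_{t\le n}X_t$. The $X_t$ are real martingale differences with $|X_t|\le\sqrt2$. By Azuma--Hoeffding, their sum exceeds $2\sqrt{nx}$ with probability at most $e^{-x}$. Since $x\ge1$, the claim follows.\hfill$\square$

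\subsection{Proof of Theorem \ref{thm}}

\paragraph{The good event.}
Put $q_t=p_{W^\star}(\tau_t)$ and $S_n=\sum_{t\le n}(e_{y_t}-q_t)\phi_t^T$. The summands are martingale differences by Assumption~\ref{as:model}, and their squared norms are at most $\|e_{y_t}-q_t\|^2\le2$. By Lemma~\ref{lem:mart} and a union bound, with probability at least $1-Ne^{-L}\ge1-\delta$ we have $\|S_n\|\le4\sqrt{nL}$ for all $n\le N$. We work on this event, and the rest of the proof is deterministic.

\paragraph{Reward error.}
Fix $n$ with $\lambda_n>0$, and put $\Delta=Q(\Wh_n-W^\star)$ and $p_t=p_{\Wh_n}(\tau_t)$. The gradient of the objective in \eqref{eq:mle} at $\Wh_n$ is the centered matrix $\sum_{t\le n}(e_{y_t}-p_t)\phi_t^T$. Since $\Wh_n$ is a maximizer over a convex set containing $W^\star$, this gradient has nonnegative inner product with $\Wh_n-W^\star$, and hence with $\Delta$. That is, $\sum_{t\le n}\ip{e_{y_t}-p_t}{\Delta\phi_t}\ge0$. Using in turn \eqref{eq:design}--\eqref{eq:lambda}, Lemma~\ref{lem:softmax} and this inequality,
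\[
\frac{n\lambda_n}{2\kappa}\|\Delta\|^2
\le\sum_{t\le n}\frac{\|\Delta\phi_t\|^2}{\kappa K}
\le\sum_{t\le n}\ip{p_t-q_t}{\Delta\phi_t}
\le\sum_{t\le n}\ip{e_{y_t}-q_t}{\Delta\phi_t}
=\ip{S_n}{\Delta}\le4\sqrt{nL}\,\|\Delta\| .
\]
Thus $\|\Delta\|\le8\kappa\sqrt{L/n}\,/\lambda_n$. By the second part of Lemma~\ref{lem:softmax}, every trajectory $\tau$ satisfies
\[
|R(\Wh_n,\tau)-R(W^\star,\tau)|\le\varepsilon_n:=\frac{4\kappa^2}{\lambda_n}\sqrt{\frac{KL}{3n}} .
\]

\paragraph{Regret.}
Since $R(\Wh_n,\tau)\le K-1$, we have $R(\Wh_n,\tau)\le\overline R_n(\tau)\le R(\Wh_n,\tau)+b_n$. The choice of $\pi^{(n+1)}$ then gives
\[
V^{\pi^\star}-\varepsilon_n\le\E_{\pi^\star}[\overline R_n]\le\E_{\pi^{(n+1)}}[\overline R_n]\le V^{\pi^{(n+1)}}+\varepsilon_n+b_n .
\]
So episode $n+1$ has regret at most $2\varepsilon_n+b_n$. This is at most $2\beta_n$, because $\beta_n/\varepsilon_n=\sqrt{6K}\,\kappa^2C\ge\sqrt{12}\log2>2$.

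Now fix $m$. We may assume $\lambda_{m:N}>0$, since otherwise the bound is infinite. Each of the first $m$ episodes has regret at most $K-1$, and $\sum_{n\le N}n^{-1/2}\le2\sqrt N$. Hence
\[
\CR(N)\le(K-1)m+\sum_{n=m}^{N-1}2\beta_n
\le(K-1)m+\frac{16Ke^{4B}}{\eta\,\lambda_{m:N}}\sqrt{\frac{NC^2L}{2}} .
\]
If all $b_n$ are zero, summing $2\varepsilon_n$ in place of $2\beta_n$ gives the last assertion of the theorem.\hfill$\square$

\end{document}
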